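# Strengthening Kronecker Product Constraints to a Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite relaxations of problems that contain two constraints $\|x\|\le1$ and $\|y\|\le1$, with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Anstreicher's Kronecker product constraint and the stronger Lorentz separability constraint of Burer and Anstreicher restrict the linearization of $xy^T$, but ignore those of $\|x\|^2$ and $\|y\|^2$. We determine the convex hull of $(x,y,xy^T,\|x\|^2,\|y\|^2)$ over the product of the two balls, for all $n$ and $m$. It is the intersection of a one-parameter family of sets with semidefinite representations of polynomial size, and each valid linear inequality follows from one explicitly given member. Every member implies the separability constraint, uses $n+m+3$ auxiliary variables, and can be enforced by cuts computed from matrices of order $\max(n,m)+3$. For the two-trust-region subproblem with a strictly feasible point, we bound the gap of the resulting relaxation in terms of the relative shape of the ellipsoids. The gap is zero for two balls, where the separability constraint can leave almost all of the gap of the basic relaxation.

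**Keywords:** semidefinite programming, Kronecker product, Lorentz separable cone, convex hull, trust region subproblem.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

Let $L=\{(\xi_0;\bar\xi):\|\bar\xi\|\le\xi_0\}$ be the second-order cone (SOC), or Lorentz cone. Its dimension will be clear from the context, and coordinates are numbered from zero. Put $J=\mathrm{Diag}(1,-1,\ldots,-1)$ and $[\xi,\eta]=\xi^TJ\eta$. A *Lorentz transformation* is a square matrix $\Lambda$ with $\Lambda^TJ\Lambda=J$ and $\Lambda L=L$. The *Lorentz positive* and *Lorentz separable* cones are

$$\mathrm{LOP}=\{M:\xi^TM\eta\ge0\ \text{ for all }\xi,\eta\in L\},\qquad \mathrm{SEP}=\mathrm{cone}\{\xi\eta^T:\xi,\eta\in L\}.$$

Equivalently, $M\in\mathrm{LOP}$ when $ML\subset L$. In the following proposition the first two parts are standard and the third is due to Hildebrand [10]; see also [5, Section 2].

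**Proposition 1.**

1. *SEP and LOP are closed and dual to one another, and $\mathrm{SEP}\subset\mathrm{LOP}$.*
2. *The Lorentz transformations form a group that is closed under transposition. It acts transitively on $\{\xi\in L:[\xi,\xi]=1\}$ and on $\{\xi:[\xi,\xi]=-1\}$. If $\Lambda$ is in this group and $\gamma=\Lambda_{00}$, then $\gamma\ge1$, and deleting row and column zero leaves a matrix with singular values $\gamma,1,\ldots,1$.*
3. *For $n,m\ge2$, the cone SEP of $(n+1)\times(m+1)$ matrices is a linear image of a linear section of the positive semidefinite (PSD) cone of order $nm$.*

Consider a problem with constraints $\|x\|\le1$ and $\|y\|\le1$, where $x\in\mathbb R^n$ and $y\in\mathbb R^m$ may be affine functions of other variables. Write $\hat x=(1;x)$ and $\hat y=(1;y)$. A semidefinite relaxation contains a matrix $Z$, with $Z_{00}=1$, that stands for $\hat x\hat y^T$. It also contains quantities $q_1$ and $q_2$ that stand for the slacks $1-\|x\|^2$ and $1-\|y\|^2$. The strongest convex constraint on $(Z,q)$ that follows from the two norm bounds alone is membership in

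$$\mathcal H=\mathrm{conv}\{(\hat x\hat y^T,\ 1-\|x\|^2,\ 1-\|y\|^2):\ \|x\|\le1,\ \|y\|\le1\}.$$

**Example 1.** Multiplying $\hat y\in L$ by a supporting inequality $1-u^Tx\ge0$, where $\|u\|=1$, gives the SOC-RLT constraint $Z^T(1;-u)\in L$ of [13, 4]. Taken together, these constraints say that $Z\in\mathrm{LOP}$.

**Example 2.** Let $G(x)$ and $H(y)$ be affine matrix functions that are PSD on the unit balls. Linearizing $G(x)\otimes H(y)\succeq0$ gives a Kronecker product constraint on $Z$, as introduced by Anstreicher [1]. The usual arrow matrices give his KSOC constraint. For $y=A(x-h)$, he proved that KSOC implies all of the constraints in Example 1, and that it can be separated using a matrix of order $n+1$. Burer and Anstreicher [5] recently proposed the constraint $Z\in\mathrm{SEP}$ and showed that it implies KSOC. It places $Z$ in the convex hull of the matrices $\hat x\hat y^T$, so it implies the Kronecker product constraint for every such $G$ and $H$.

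**Example 3.** Fix $t\in[0,1]$, and let $x$ and $y$ be points of the unit balls with slacks $q_1$ and $q_2$. Let $w$ be the largest number for which

$$p_1=\tfrac12(q_1-tw),\qquad p_2=\tfrac12(q_2-(1-t)w)$$

are both nonnegative. Then $w\ge0$ and $p_1p_2=0$, and the vectors

$$\xi_\pm=(\hat x-p_1e_0;\ p_1;\ \pm\sqrt{tw}),\qquad \eta_\pm=(\hat y-p_2e_0;\ p_2;\ \pm\sqrt{(1-t)w})$$

lie on the boundary of $L$. With $a=p_1\hat y$ and $b=p_2\hat x$, the average of $\xi_+\eta_+^T$ and $\xi_-\eta_-^T$ is

$$W_t(Z,a,b,w)=\begin{pmatrix}Z-e_0a^T-be_0^T&b&0\\ a^T&0&0\\ 0&0&\sqrt{t(1-t)}\,w\end{pmatrix}.$$

Treating $a$, $b$ and $w$ as new variables, we obtain the valid convex system

$$\begin{gathered}W_t(Z,a,b,w)\in\mathrm{SEP},\qquad a\in L,\quad b\in L,\quad w\ge0,\\ q_1=2a_0+tw,\qquad q_2=2b_0+(1-t)w.\end{gathered}\tag{1}$$

We call (1) a lifted separability, or "LSEP," constraint. Let $\mathcal H_t$ be the set of $(Z,q)$ with $Z_{00}=1$ for which (1) has a solution, so that $\mathcal H\subset\mathcal H_t$. The idea of adding a cone coordinate together with a complementarity condition comes from Burer's relaxation for ball constraints [3].

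In Section 2 we prove that $\mathcal H=\bigcap_t\mathcal H_t$. Thus, where KSOC implies all SOC-RLT inequalities, the LSEP constraints imply all inequalities in $(Z,q)$ that are valid on the product of the balls. We also show that cuts can still be generated from small matrices. Section 3 applies these results to the two-trust-region subproblem.

## 2 LSEP constraints

The constraint $Z\in\mathrm{SEP}$ of [5] describes the projection of $\mathcal H$ onto $Z$, so any improvement must involve the slacks. Since $Z_{00}=1$, every linear inequality in $(Z,q)$ can be written as

$$M\bullet Z-\sigma q_1-\tau q_2\ge0,\tag{2}$$

where $M\bullet Z=\mathrm{tr}(M^TZ)$. Write $\sigma_+=\max(\sigma,0)$, and likewise $\tau_+$.

**Theorem 1.** *Let $n,m\ge1$, and suppose that (2) is valid for $\mathcal H$. Then for every $t\in[0,1]$ and $(Z,q)\in\mathcal H_t$,*

$$M\bullet Z-\sigma q_1-\tau q_2\ \ge\ -\Big(\sqrt{t\sigma_+}-\sqrt{(1-t)\tau_+}\Big)^2(q_1+q_2).\tag{3}$$

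*In particular, (2) is valid for $\mathcal H_t$ whenever $t\sigma_+=(1-t)\tau_+$, and $\mathcal H=\bigcap_{0\le t\le1}\mathcal H_t$.*

The proof uses two lemmas. The first is a known normal form, the Lorentz singular value decomposition [9, 14]. We include a proof because it also shows how to compute the factors. Note that $M$ is interior to LOP exactly when $\xi^TM\eta>0$ for all nonzero $\xi,\eta\in L$.

**Lemma 1.** *Let $M$ be a square matrix of order $n+1\ge2$ in the interior of LOP. Then $M=P^TDR$, where $P$ and $R$ are Lorentz transformations, $D=\mathrm{Diag}(s_0,\ldots,s_n)$ and $s_0>s_1\ge\cdots\ge s_n\ge0$. Moreover*

$$JM^TJM=R^{-1}D^2R,\qquad s_0P^{-1}e_0=JMR^{-1}e_0.\tag{4}$$

*Proof.* On $L\times L$ the function $\xi^TM\eta$ is at least a positive multiple of $\xi_0\eta_0$. It therefore attains its minimum subject to $[\xi,\xi]=[\eta,\eta]=1$. Use Lorentz transformations to move both minimizers to $e_0$. By the first-order conditions, the off-diagonal entries in row and column zero of the transformed matrix vanish. An ordinary singular value decomposition of the remaining block gives $D$, and $s_0-s_1=(e_0+e_1)^TD(e_0-e_1)>0$. The identities (4) follow from $\Lambda^{-1}=J\Lambda^TJ$. □

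The second lemma extends a Lorentz positive matrix by two rows and two columns, subject to conic bounds on the new entries. The step along a kernel direction follows Hildebrand's computation of concurrence [8], and the matrix $U$ below is a Lorentz analogue of the Halmos dilation [7].

**Lemma 2.** *Let $M$ be as in Lemma 1, and let $s_1\le\omega\le s_0$. Then*

$$N(\eta)=\sqrt{[M\eta,M\eta]-\omega^2[\eta,\eta]},\qquad N'(\xi)=\sqrt{[M^T\xi,M^T\xi]-\omega^2[\xi,\xi]}$$

*are real. Suppose that vectors $g$ and $g'$ satisfy*

$$g^T\eta+N(\eta)\ge0,\qquad g'^T\xi+N'(\xi)\ge0\tag{5}$$

*for all $\xi,\eta\in L$. Then there are vectors $\lambda,\mu$ and a scalar $\nu$ such that $g-\lambda\in L$, $g'-\mu\in L$ and*

$$\widehat M=\begin{pmatrix}M&\mu&0\\ \lambda^T&\nu&0\\0&0&-\omega\end{pmatrix}\in\mathrm{LOP}.$$

*If $\omega=s_1$, it suffices to assume (5) on the boundary of $L$.*

*Proof.* Let $C=\mathrm{Diag}(c_0,\ldots,c_n)$, where $c_i=|s_i^2-\omega^2|^{1/2}$. Then

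$$M^TJM-\omega^2J=R^TC^2R,\qquad MJM^T-\omega^2J=P^TC^2P,$$

so $N(\eta)=\|CR\eta\|$ and $N'(\xi)=\|CP\xi\|$.

We begin with the last assertion. If $\omega=s_1$, then $k=R^{-1}e_1$ satisfies $CRk=0$ and $[k,k]=-1$. The line through any $\eta\in L$ in the direction $k$ meets $L$ in a bounded segment whose endpoints are on the boundary. Along this line $N$ is constant, so $g^T\eta+N(\eta)$ is affine. The first inequality in (5) therefore extends from the boundary to all of $L$. For the second, use $P^{-1}e_1$.

Now assume (5) on $L$. By the minimax theorem,

$$\max_{\|u\|\le1}\ \min_{\|y\|\le1}\ (g-R^TCu)^T\hat y=\min_{\|y\|\le1}\ \big(g^T\hat y+N(\hat y)\big)\ge0.$$

Hence $g-\lambda\in L$ for some $\lambda=R^TCu$ with $\|u\|\le1$. In the same way, $g'-\mu\in L$ for some $\mu=P^TCu'$ with $\|u'\|\le1$. Define

$$U=\begin{pmatrix}D&C&0\\ C&JD&0\\0&0&-\omega\end{pmatrix},\quad \widehat P=\begin{pmatrix}P&0&0\\0&u&0\\0&0&1\end{pmatrix},\quad \widehat R=\begin{pmatrix}R&0&0\\0&u'&0\\0&0&1\end{pmatrix}.$$

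Up to a permutation that fixes coordinate zero, $U$ is the direct sum of

$$\begin{pmatrix}s_0&c_0\\c_0&s_0\end{pmatrix},\qquad \begin{pmatrix}s_i&c_i\\c_i&-s_i\end{pmatrix}\quad(i=1,\ldots,n),\qquad(-\omega).$$

Since $s_0^2-c_0^2=s_i^2+c_i^2=\omega^2$, we have $U^TJU=\omega^2J$. Row zero of $U$ belongs to $L$, so $U$ maps $L$ into $L$. The matrices $\widehat P$ and $\widehat R$ also map $L$ into $L$, because $\|u\|,\|u'\|\le1$. Therefore $\widehat P^TU\widehat R\in\mathrm{LOP}$. This product is $\widehat M$ with $\nu=u^TJDu'$. □

*Proof of Theorem 1.* Validity of (2) means that

$$\hat x^TM\hat y\ge\sigma(1-\|x\|^2)+\tau(1-\|y\|^2)\qquad\text{whenever }\|x\|,\|y\|\le1.\tag{6}$$

We make three reductions.

- If $\sigma<0$, then (6) with $\sigma$ replaced by zero holds for $\|x\|=1$. It is then affine in $x$, so it holds for $\|x\|\le1$. The same applies to $\tau$. As $q\ge0$ on $\mathcal H_t$, we may assume $\sigma,\tau\ge0$.
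- With $\sigma,\tau\ge0$, padding $M$ with zero rows or columns preserves (6). Padding $Z$, $a$ and $b$ with zeros preserves (1). We may therefore assume $m=n$.
- By (6), $M\in\mathrm{LOP}$. Adding $\theta>0$ to $M_{00}$, and letting $\theta\to0$ at the end, we may assume that $M$ is interior to LOP.

Write $M=P^TDR$ as in Lemma 1, and put $\xi=P^{-1}e_0$ and $\eta=R^{-1}e_0$. At $\hat x=\xi/\xi_0$ and $\hat y=\eta/\eta_0$, inequality (6) reads

$$\frac{s_0}{\xi_0\eta_0}\ge\frac{\sigma}{\xi_0^2}+\frac{\tau}{\eta_0^2}.$$

Thus $s_0\ge2\sqrt{\sigma\tau}$, and $\omega=\max(s_1,2\sqrt{\sigma\tau})$ lies in $[s_1,s_0]$.

We claim that Lemma 2 applies with

$$g=M^Te_0-2\sigma e_0,\qquad g'=Me_0-2\tau e_0.$$

By homogeneity, we must check the first inequality in (5) at $\hat y$ for $\|y\|\le1$ if $\omega=2\sqrt{\sigma\tau}$, and only for $\|y\|=1$ otherwise. Put $M\hat y=(\zeta_0;\bar\zeta)\in L$. In either case

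$$g^T\hat y=\zeta_0-2\sigma,\qquad N(\hat y)^2=\zeta_0^2-\|\bar\zeta\|^2-4\sigma\tau(1-\|y\|^2).$$

If $\zeta_0\ge2\sigma$ there is nothing to prove. Otherwise $\|\bar\zeta\|\le\zeta_0<2\sigma$, so we can take $x=-\bar\zeta/(2\sigma)$ in (6). Multiplying the result by $4\sigma$ gives

$$4\sigma\zeta_0-4\sigma^2-\|\bar\zeta\|^2-4\sigma\tau(1-\|y\|^2)\ge0.$$

This says that $N(\hat y)^2\ge(2\sigma-\zeta_0)^2$, as required. The second inequality in (5) follows by symmetry, proving the claim.

Let $\widehat M$ be the matrix from Lemma 2, and let $(Z,q,a,b,w)$ satisfy (1). Then

$$0\le\widehat M\bullet W_t=M\bullet Z-2\sigma a_0-2\tau b_0-(g-\lambda)^Ta-(g'-\mu)^Tb-\omega\sqrt{t(1-t)}\,w.$$

The products $(g-\lambda)^Ta$ and $(g'-\mu)^Tb$ are nonnegative, and $\omega\ge2\sqrt{\sigma\tau}$. Consequently

$$\begin{aligned}M\bullet Z&\ge2\sigma a_0+2\tau b_0+2\sqrt{\sigma\tau t(1-t)}\,w\\&=\sigma q_1+\tau q_2-\Big(\sqrt{t\sigma}-\sqrt{(1-t)\tau}\Big)^2w.\end{aligned}$$

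Since $w\le q_1+q_2$, this proves (3). Finally, the equation $t\sigma_+=(1-t)\tau_+$ always has a solution in $[0,1]$, and the compact convex set $\mathcal H$ is determined by its valid linear inequalities. □

Taking $\sigma=\tau=0$ shows that each LSEP constraint implies $Z\in\mathrm{SEP}$, and hence all of the constraints in Examples 1 and 2. By Proposition 1, each $\mathcal H_t$ has a semidefinite representation whose main block has order $(n+2)(m+2)$. The next result shows what one value of $t$, or a few values, can achieve.

**Corollary 1.**

1. *For each $t\in[0,1]$, the sets $\mathcal H$ and $\mathcal H_t$ have the same image under $(Z,q)\mapsto(Z,(1-t)q_1+tq_2)$.*
2. *For any $M$ and any real $\sigma,\tau$, the minimum of $\hat x^TM\hat y+\sigma\|x\|^2+\tau\|y\|^2$ over the two unit balls equals the minimum of its linearization over $\mathcal H_t$, where $t\sigma_+=(1-t)\tau_+$.*
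3. *Let $t_j=\sin^2((2j-1)\pi/(4k))$ for $j=1,\ldots,k$, and suppose that $(Z,q)\in\bigcap_j\mathcal H_{t_j}$. Put $\Delta=(q_1+q_2)\sin^2(\pi/(4k))$ and $q_i'=(q_i-\Delta)_+$. Then $(Z,q')\in\mathcal H$.*

*Proof.* A valid inequality for the image of $\mathcal H$ in part 1 has $(\sigma,\tau)$ proportional to $(1-t,t)$. Then $t\sigma_+=(1-t)\tau_+$, so it is valid for $\mathcal H_t$. For part 2, apply Theorem 1 to the objective minus its minimum value.

For part 3, consider a valid inequality (2). As before we may assume $\sigma,\tau\ge0$. If $q_i'=0$, we may also replace the corresponding coefficient by zero, which preserves both validity and the value at $(Z,q')$. Then

$$\sigma q_1'+\tau q_2'=\sigma q_1+\tau q_2-(\sigma+\tau)\Delta.$$

Write $\tau=(\sigma+\tau)\sin^2\phi$ and $t_j=\sin^2\phi_j$, with angles in $[0,\pi/2]$. The squared factor in (3) is $(\sigma+\tau)\sin^2(\phi_j-\phi)$, and $|\phi_j-\phi|\le\pi/(4k)$ for some $j$. Hence (2) holds at $(Z,q')$. □

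Thus $k$ LSEP constraints describe $\mathcal H$ up to an error $O(1/k^2)$ in the slacks alone, independently of the dimensions.

We turn to the cost of enforcing (1). In [5], separability is imposed through Hildebrand's representation, which needs a PSD matrix of order $nm$ and $O(n^2m^2)$ equations. The normal form of Lemma 1 makes this large matrix unnecessary. The criterion below is closely related to the description of the extreme rays of LOP in [9].

**Lemma 3.** *Let $W\in\mathrm{LOP}$ be square, of order $n+1\ge2$. The eigenvalues of $JW^TJW$ are real and nonnegative. Let $s_0\ge\cdots\ge s_n$ be their square roots, and put $\delta(W)=s_0-s_1-\cdots-s_n$. Then $W\in\mathrm{SEP}$ if and only if $\delta(W)\ge0$. If $W$ is interior to LOP, with $W=P^TDR$ as in Lemma 1, then the Lorentz transformation $\Lambda=P^{-1}JR^{-T}$ satisfies $\Lambda\bullet W=\delta(W)$.*

*Proof.* Suppose first that $W$ is interior. The claim about eigenvalues is (4), and $\Lambda\bullet W=J\bullet D=\delta(W)$. Since $\Lambda\in\mathrm{LOP}$, separability implies $\delta(W)\ge0$. The converse follows from

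$$D=\delta(W)e_0e_0^T+\sum_{i=1}^n\frac{s_i}{2}\Big[(e_0+e_i)(e_0+e_i)^T+(e_0-e_i)(e_0-e_i)^T\Big].$$

Next, let $\Lambda'$ be any Lorentz transformation and put $\gamma=(P\Lambda'R^T)_{00}$. By Proposition 1 and von Neumann's trace inequality,

$$\Lambda'\bullet W=(P\Lambda'R^T)\bullet D\ge\gamma(s_0-s_1)-s_2-\cdots-s_n\ge\delta(W).$$

So $\delta(W)=\min_{\Lambda'}\Lambda'\bullet W$ on the interior of LOP.

For general $W\in\mathrm{LOP}$, the matrix $W^\theta=W+\theta e_0e_0^T$ is interior when $\theta>0$. By continuity, the eigenvalues for $W$ are real and nonnegative and $\delta(W^\theta)\to\delta(W)$ as $\theta\to0$. By the minimum formula, $\delta(W^\theta)$ is nondecreasing in $\theta$. If $\delta(W)\ge0$, every $W^\theta$ is therefore separable, and so is $W$. If $\delta(W)<0$, then for small $\theta$ the matrix $\Lambda$ associated with $W^\theta$ satisfies $\Lambda\bullet W\le\Lambda\bullet W^\theta<0$. □

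This gives the following procedure for enforcing (1). Keep $a$, $b$ and $w$ as variables, and let $\overline W$ be the current value of $W_t$, padded with zeros to be square.

1. Test whether $\overline W\in\mathrm{LOP}$. This takes one trust-region subproblem [5, Section 2.1]. If the test fails, it supplies $\xi,\eta\in L$ for which the cut $\xi^TW_t\eta\ge0$ is violated.
2. Otherwise compute $\delta(\overline W)$. If it is nonnegative, then $\overline W\in\mathrm{SEP}$.
3. If it is negative, add the violated cut $\Lambda\bullet W_t\ge0$. When $\overline W$ is on the boundary of LOP, compute $\Lambda$ from $\overline W^\theta$ for a small $\theta$.

By (4), the eigenvector for the largest eigenvalue gives $R^{-1}e_0$ and $P^{-1}e_0$, and one singular value decomposition then gives $P$ and $R$. All of these matrices have order at most $\max(n,m)+3$, compared with $n+1$ for KSOC cuts when $m=n$.

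The same procedure separates $Z\in\mathrm{SEP}$. When $m=n$, each cut from step 3 can then be strengthened without any auxiliary variables.

**Corollary 2.** *Let $m=n$, let $\Lambda$ be a Lorentz transformation, and put $\gamma=\Lambda_{00}$. Every $(Z,q)\in\mathcal H_{1/2}$ satisfies*

$$\Lambda\bullet Z\ge\tfrac12\Big(\gamma-\sqrt{\gamma^2-1}\Big)(q_1+q_2).\tag{7}$$

*If $Z_{00}=1$ and $Z$ is interior to LOP and on the boundary of SEP, then $(Z,q)\in\mathcal H_{1/2}$ if and only if $q=0$.*

*Proof.* Put $\rho=\gamma-\sqrt{\gamma^2-1}\in(0,1]$. Both $\Lambda e_0-\rho e_0$ and $\Lambda^Te_0-\rho e_0$ lie in $L$. The block diagonal matrix $\mathrm{Diag}(\Lambda,0,-1)$ is in LOP, and its inner product with $W_{1/2}$ gives

$$\Lambda\bullet Z\ge\rho(a_0+b_0)+w/2\ge\rho(q_1+q_2)/2.$$

For $Z$ as in the last statement, Lemma 3 and the continuity of $\delta$ give $\delta(Z)=0$. Then $\Lambda\bullet Z=0$ for some $\Lambda$, and (7) forces $q=0$. Conversely, for $q=0$ and any $Z\in\mathrm{SEP}$, system (1) is solved by $a=b=0$ and $w=0$. □

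Lemma 2 also gives the convex hull for $Z$ when one of the balls is cut by a linear inequality. The result is a bilinear counterpart of the theorem of Sturm and Zhang [13] for a ball with one cut.

**Theorem 2.** *Suppose that the hyperplane $f^T\hat x=0$ meets the open unit ball. Then*

$$\mathrm{conv}\{\hat x\hat y^T:\|x\|\le1,\ f^T\hat x\ge0,\ \|y\|\le1\}=\{Z\in\mathrm{SEP}:Z^Tf\in L,\ Z_{00}=1\}.$$

*Proof.* The left side is compact and is contained in the right side. Let $K=\{\xi\in L:f^T\xi\ge0\}$, and suppose that $\xi^TM\eta\ge0$ on $K\times L$. It suffices to show that $M\bullet Z\ge0$ whenever $Z\in\mathrm{SEP}$ and $Z^Tf\in L$. This statement is homogeneous and $[f,f]<0$, so after a Lorentz transformation and a scaling we may take $f=e_n$.

Let $g^T$ be the last row of $M$, and let $M'$ consist of the other rows. As $M$ maps $L$ into $K^*=L+\mathbb R_+e_n$, we have $M'\in\mathrm{LOP}$ and

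$$g^T\eta+\sqrt{[M'\eta,M'\eta]}\ge0\qquad\text{for all }\eta\in L.$$

By increasing $M_{00}$ slightly, we may assume that $M'$ is interior to LOP. Pad $M'$ and $g$ with zeros so that $M'$ is square, and apply Lemma 2 with $\omega=s_1$ and $g'=0$. Deleting the surplus rows and columns gives $\lambda$ with $g-\lambda\in L$ and $(M';\lambda^T)\in\mathrm{LOP}$. Therefore

$$M\bullet Z=(M';\lambda^T)\bullet Z+(g-\lambda)^TZ^Te_n\ge0.\qquad\square$$

## 3 Results for the two-trust-region subproblem

The two-trust-region subproblem, or Celis-Dennis-Tapia problem [6], is

$$\mathrm{TTRS}:\qquad z^*=\min\{v(x)=x^TQx+c^Tx:\ \|x\|\le1,\ \|A(x-h)\|\le1\},$$

where $Q$ is symmetric and $A$ is square and nonsingular. Bienstock [2] gave a polynomial-time algorithm for it that is not based on a convex relaxation. Its basic semidefinite relaxation has been strengthened by SOC-RLT cuts [4], by cuts derived from the case $n=2$ [15], by KSOC cuts [1] and by the separability constraint [5]. For two balls, exact formulations were found by Kelly, Ouyang and Yang [11] and by Burer [3]. Kılınç-Karzan and Sun [12] proved that Burer's relaxation for ball constraints implies the Kronecker product constraints.

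With $y=A(x-h)$, and with $X$ in place of $xx^T$, the quantities of Section 1 become

$$Z=\begin{pmatrix}1&(x-h)^TA^T\\ x&(X-xh^T)A^T\end{pmatrix},\qquad\begin{aligned}q_1&=1-\mathrm{tr}(X),\\ q_2&=1-A^TA\bullet(X-xh^T-hx^T+hh^T).\end{aligned}$$

The basic (Shor) relaxation minimizes $Q\bullet X+c^Tx$ subject to $X\succeq xx^T$ and $q\ge0$. Denote its value by $z_{\rm SDP}$. Let $z_{\rm RLT}$, $z_{\rm KSOC}$, $z_{\rm SEP}$ and $z_t$ be the values after adding, respectively, all SOC-RLT constraints, the KSOC constraint, $Z\in\mathrm{SEP}$, or (1). For every $t$,

$$z_{\rm SDP}\le z_{\rm RLT}\le z_{\rm KSOC}\le z_{\rm SEP}\le z_t\le z^*.$$

The set $\mathcal H$ treats $x$ and $y$ as unrelated. The next theorem shows that the slacks nevertheless enforce $y=A(x-h)$, up to an error governed by the shape of the second ellipsoid. Matrix norms are spectral norms.

**Theorem 3.** *Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A^TA$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$, $r^2=(\lambda_{\min}+\lambda_{\max})/2$ and $t=1/(1+r^2)$.*

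1. *If $\kappa=1$, then $(Z,q)\in\mathcal H_t$ if and only if $(x,X)$ is in the convex hull of the points $(x',x'x'^T)$ with $x'$ feasible for TTRS.*
2. *If some $x^\circ$ satisfies $\|x^\circ\|\le1$ and $\|A(x^\circ-h)\|\le1-\beta$ with $\beta>0$, then*

$$z^*-z_t\le(\kappa-1)\left(\frac{\|Q\|}{2}+\frac{(2\|Q\|+\|c\|)\,\|A\|}{\beta}\right).$$

*Proof.* Let $(Z,q)\in\mathcal H_t$. By part 1 of Corollary 1, there are finitely supported random vectors $x'$ and $y'$ in the unit ball with

$$\mathbb E[\hat x'\hat y'^T]=Z,\qquad \mathbb E\big[r^2\|x'\|^2+\|y'\|^2\big]=r^2(1-q_1)+(1-q_2).$$

Put $x''=h+A^{-1}y'$ and $d=x''-x'$. The first equation gives $\mathbb Ex'=\mathbb Ex''=x$ and $\mathbb E[x'x''^T]=X$. Substituting these into the second gives $\mathbb E[d^TA^TAx'']=r^2\,\mathbb E[d^Tx']$, or

$$\mathbb E\|Ad\|^2=\mathbb E\big[d^T(r^2I-A^TA)x'\big].$$

The left side is at least $\lambda_{\min}(\mathbb E\|d\|)^2$, and the right side is at most $\frac12(\lambda_{\max}-\lambda_{\min})\mathbb E\|d\|$. Hence

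$$\mathbb E\|d\|\le(\kappa-1)/2.\tag{8}$$

If $\kappa=1$, then $x'=x''$ with probability one, so $x'$ is feasible and $\mathbb E[x'x'^T]=X$. Together with the validity of (1), this proves part 1.

For part 2, note that $\|A(x'-h)\|\le1+\|Ad\|$. With $\alpha=\|Ad\|/(\beta+\|Ad\|)$, the point $\tilde x=(1-\alpha)x'+\alpha x^\circ$ is therefore feasible, and $\|\tilde x-x'\|\le2\|A\|\|d\|/\beta$. On the unit ball, $v$ has Lipschitz constant at most $2\|Q\|+\|c\|$. Also

$$\mathbb E\,v(x')-(Q\bullet X+c^Tx)=-\mathbb E[x'^TQd]\le\|Q\|\,\mathbb E\|d\|.$$

Combining these estimates with $z^*\le\mathbb E\,v(\tilde x)$ and (8) completes the proof. □

No such bound holds for $z_{\rm SEP}$, and hence none holds for $z_{\rm KSOC}$.

**Proposition 2.** *For every $n\ge2$ and $0<\theta<1/4$ there is an instance of TTRS with $A=I$ for which $z_{1/2}=z^*$ and*

$$z^*-z_{\rm SEP}\ge(1-4\theta)(z^*-z_{\rm SDP})>0.$$

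*Proof.* Translating $x$, or adding a constant to the objective, does not affect the gaps. Put $\epsilon=\theta^2$, and minimize

$$v(x)=1-\epsilon^2-\|x\|^2-2\epsilon x_1x_2\qquad\text{subject to}\quad\|x+\epsilon e_1\|\le1,\quad\|x-\epsilon e_1\|\le1.$$

The constraints say that $1-\epsilon^2-\|x\|^2\ge2\epsilon|x_1|$. So $v\ge0$ on the feasible set, with equality at $\sqrt{1-\epsilon^2}\,e_2$. Thus $z^*=0$, and $z_{1/2}=0$ by Theorem 3. In the Shor relaxation $2X_{12}\le\mathrm{tr}(X)\le1-\epsilon^2$, so $z_{\rm SDP}\ge-\epsilon$.

Let $e_\pm=(e_1\pm e_2)/\sqrt2$, and let $\varsigma$ be a uniform random sign. Independently of $\varsigma$, choose between the following two definitions of a random pair $(u,d)$:

$$\begin{aligned}d&=\frac{\epsilon\,e_-}{\sqrt2\,(1-\theta)},& u&=\varsigma\sqrt{1-\|d\|^2}\;e_+&&\text{with probability }1-\theta,\\ d&=\frac{\epsilon\,e_+}{\sqrt2\,\theta},& u&=\varsigma\sqrt{1-\|d\|^2}\;e_-&&\text{with probability }\theta.\end{aligned}$$

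Then $\|u\pm d\|=1$, $\mathbb Eu=0$, $\mathbb E[ud^T]=0$ and $\mathbb Ed=\epsilon e_1$. Moreover $\|d\|^2\le\theta^2/2$ and $\epsilon^2\le\mathbb E\|d\|^2\le\theta^3$. Take

$$x=0,\qquad X=\mathbb E[uu^T]-\mathbb E[dd^T]+\epsilon^2e_1e_1^T.$$

At this point, the linearization of $(1;x+\epsilon e_1)(1;x-\epsilon e_1)^T$ equals $\mathbb E[(1;u+d)(1;u-d)^T]$, which is in SEP. On the span of $e_1$ and $e_2$, the eigenvalues of $\mathbb E[uu^T]$ are at least $\theta(1-\theta^2/2)\ge\theta^3$, so $X\succeq0$. Direct computation gives

$$\mathrm{tr}(X)=1-2\,\mathbb E\|d\|^2+\epsilon^2\le1-\epsilon^2,\qquad 2X_{12}=1-2\theta.$$

The point is therefore feasible for the relaxation that defines $z_{\rm SEP}$, and

$$z_{\rm SEP}\le2\theta^3-\epsilon(1-2\theta)=-(1-4\theta)\epsilon\le(1-4\theta)z_{\rm SDP}.\qquad\square$$

The strict improvement is not confined to balls. Mixing the point just constructed with a small multiple of a strictly feasible point of the relaxation gives one that remains feasible when $A$ is perturbed. By part 2 of Theorem 3, $z_{\rm SEP}<z_t$ then holds for all $A$ sufficiently close to $I$, with $t$ chosen as in that theorem.

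We do not claim that LSEP constraints give an exact relaxation of every TTRS instance. We have not tested them numerically, or compared them with the cuts of [15] or the lifting proposed in [3] for general ellipsoids. We also leave open whether $\mathcal H$ itself, rather than each of its images in Corollary 1, has a finite semidefinite representation. Adding all of $xx^T$ to the coordinates of $\mathcal H$ would give a convexification problem that contains TTRS. The function $\|y-A(x-h)\|^2$ would then be linear, and the face on which it vanishes would be the convex hull of $(x,xx^T)$ over the feasible set.
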